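\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cmid}{\,|\,}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{rmk}[lem]{Remark}
\newtheorem{exm}[lem]{Example}

\title{Latent-Free Equivalence Is Undecidable\\ When Hidden Variables May Be Binary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that no algorithm can tell whether a discrete directed acyclic graph
(DAG) model with hidden variables, each either binary or unrestricted, is
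distributionally equivalent to a fully observed DAG model, or whether it has any
inequality constraints.  We also give two versions in which every hidden
variable is unrestricted: one for discrete distributions under an overlap
condition on a single variable, and one for possibly singular Gaussian vectors.
\end{abstract}

\section{Introduction}

Hiding some of the variables in a directed acyclic graph (DAG) model can impose
complicated constraints on those that remain.  Sometimes, however, the result is
just another DAG model.  We call a graph with hidden variables
\emph{latent-free equivalent} if some DAG on its observed vertices gives the same
set of distributions, for every choice of finite state-spaces for those vertices.

For unrestricted hidden variables, whose structure is recorded by a hypergraph
called an mDAG \citep{evans16}, it was proved by \citet{evans23} that this
happens exactly when there are no non-trivial inequality constraints.  That
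theorem identifies two properties, but does not say how to recognize either of
them from the graph.  \citet{henson14} gave a sufficient graphical condition, and
\citet{khanna24} and \citet{ansanelli25} studied it, together with other rules
for equivalence, on small graphs.  For any one choice of state-spaces the
question can be decided, because the model is semi-algebraic \citep{rosset18}.
What one would like is a criterion that covers all state-spaces at once, as
d-separation does for conditional independence.

We show that there is no computable criterion of this kind, once we are allowed
to declare that a hidden variable is binary.

\begin{thm} \label{thm:main}
No algorithm can decide whether a given DAG, each of whose vertices is labelled
as observed, hidden and binary, or hidden and unrestricted, is latent-free
equivalent.  This is so even among graphs whose models have no equality
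constraints.
\end{thm}

For these graphs it is therefore undecidable whether a model is saturated,
whether it has an inequality constraint, and whether two models are
distributionally equivalent.  The binary hidden variables can be traded for a
condition on one observed variable.  Here $\M(\G)$ is the marginal model of an
mDAG $\G$, so nothing is assumed about any latent variable.

\begin{thm} \label{thm:mdag}
No algorithm can decide, given an mDAG $\G$ with vertices $V \cup \{\star\}$ and a
finite state-space for $X_\star$, whether $\M(\G)$ contains every distribution, on
any finite state-space for $X_V$, that satisfies
\begin{equation} \label{eqn:overlap}
p(x_V, x_\star) \leq 2\, p(x_V, x'_\star) \qquad \text{for all } x_V,\, x_\star,\, x'_\star.
\end{equation}
\end{thm}

Condition (\ref{eqn:overlap}) defines a full-dimensional polytope around the
uniform distribution.  We have not been able to remove it: latent-free
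equivalence of discrete mDAGs with no side condition is not settled here.

Both theorems follow from an exact translation of information inequalities into
graphs.  The model $\M_N(\G)$ is obtained from $\M(\G)$ by adding one hidden
variable with $N$ states (Definition \ref{dfn:MN}).

\begin{thm} \label{thm:red}
From any linear information inequality with integer coefficients one can compute
an integer $N$ and an mDAG $\G$, in which every two vertices share a face, such
that:
\begin{enumerate}
\item[(i)] if the inequality is valid, then $\M_N(\G)$ contains every distribution
on every finite state-space;
\item[(ii)] if it is not, then for every $N'$ some distribution on a finite
state-space lies outside $\M_{N'}(\G)$.
\end{enumerate}
\end{thm}

The undecidability of information inequalities is not ours.  It was proved in two
recent preprints \citep{bag26, dioph26}, following results on conditional and
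almost entropic versions by \citet{li23}, \citet{kuhne22} and \citet{yashfe25}.
Our main task is to prove part (i).  An information inequality describes the
average behaviour of many independent copies of a distribution, and it may hold
with equality.  From it we must construct an exact representation of a single
copy of an arbitrary distribution, with an $N$ that does not grow with the
state-spaces.

Section \ref{sec:basic} gives definitions.  In Section \ref{sec:graphs} we build
the graph and derive a constraint on its model, and in Section \ref{sec:sat} we
construct the exact representations and prove the three theorems.  Section
\ref{sec:gauss} deals with Gaussian variables.

\section{Basic concepts} \label{sec:basic}

Until Section \ref{sec:gauss}, all observed variables have finite state-spaces.
We write $p(x_B)$ for the margin of $p$ over $X_B$, and $q \leq Cp$ for a
pointwise inequality.  Logarithms are to base 2, and $[K] = \{1,\ldots,K\}$.

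\subsection{Marginal models}

An \emph{mDAG} $\G$ consists of a DAG with vertices $V$ and a simplicial complex
over $V$, whose members are \emph{faces} and whose maximal members are
\emph{facets}.  Its \emph{canonical DAG} has an extra parentless variable $U_B$
for each facet $B$, with children $B$.  We call these variables the
\emph{latents}; their state-spaces are arbitrary.  The \emph{marginal model}
$\M(\G)$ consists of the laws of $X_V$ under distributions that are Markov with
respect to the canonical DAG \citep{evans16}.

\begin{dfn} \label{dfn:MN}
Add to the canonical DAG a hidden variable $M$ with $N$ states, whose parents are
all the latents and whose children are all the vertices in $V$.  The resulting
set of laws of $X_V$ is denoted $\M_N(\G)$.
\end{dfn}

Thus $\M_1(\G) = \M(\G)$, and $\M_N(\G)$ increases with $N$.  The noise at any
vertex can be made part of one of its latent parents, so we may assume that $M$
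and each $X_v$ are functions of their parents.

\subsection{Information inequalities}

By repeating sets and inserting empty ones, any homogeneous linear inequality
with integer coefficients between the joint entropies of variables indexed by a
finite set $E$ can be written as
\begin{equation} \label{eqn:ineq}
\sum_{j=1}^m h(J_j) \leq \sum_{i=1}^m h(Q_i), \qquad J_j,\, Q_i \subseteq E, \quad m \geq 1.
\end{equation}
It is \emph{valid} if it holds whenever $h(B) = H(X_B)$ for random variables $X_E$
with finite state-spaces.  It is \emph{valid for real ranks} if it holds whenever
$h(B) = \dim \sum_{v \in B} W_v$ for subspaces $W_v$ of a finite-dimensional real
vector space.

\begin{thm}[\citealp{bag26, dioph26}] \label{thm:iip}
It is undecidable whether (\ref{eqn:ineq}) is valid.  It is also undecidable
whether it is valid for real ranks.
\end{thm}

The first statement is in both preprints; the second is proved, over every fixed
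field, in the first of them.

\section{Graphs from inequalities} \label{sec:graphs}

\subsection{Systems and their mDAGs}

We use inequalities that bound the entropy of a vector by the entropies of its
margins, given that certain margins determine the whole vector.  Bounds of this
form are familiar from database theory \citep{gottlob12}.

\begin{dfn}
A \emph{system} consists of a finite set $T$, a non-empty collection $\A$ of
subsets of $T$ called \emph{keys}, a list $P_1,\ldots,P_K$ of subsets of $T$ called
\emph{views}, and rational weights $\theta_1,\ldots,\theta_K \in (0,1)$ whose sum
$k$ is an integer.  In particular $1 \leq k < K$.

A distribution of $X_T$ is \emph{keyed} if $H(X_A) = H(X_T)$ for all $A \in \A$.
Write $d_i = H(X_{P_i}) - \theta_i H(X_T)$.  The system is \emph{stable} if every
keyed distribution satisfies
\begin{equation} \label{eqn:stable}
d_i + \sum_{j=1}^K d_j \geq 0 \qquad \text{for each } i \in [K].
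\end{equation}
\end{dfn}

Summing (\ref{eqn:stable}) over $i$ gives $\sum_i H(X_{P_i}) \geq k H(X_T)$.
Stability says in addition that, if a view falls short of its share of the
entropy, then this inequality has at least that much to spare.

\begin{exm}
Let $T = \{a,b,c\}$, let the keys be the three pairs, and let each singleton occur
twice as a view, with weight $\frac12$.  For a keyed distribution the sums
$d_a + d_b$, $d_a + d_c$ and $d_b + d_c$ are non-negative, and
$3d_a + 2d_b + 2d_c$ is a positive combination of them.  By symmetry the system is
stable.  The uniform distribution on the entries of any Latin square gives
equality in (\ref{eqn:stable}).
\end{exm}

\begin{dfn} \label{dfn:graph}
The \emph{mDAG of a system} has vertices $V = T \cup \{o_1,\ldots,o_K\}$, and an
edge $v \to o_i$ for each $v \in P_i$.  Its faces are the subsets of the sets
\begin{align*}
B_A &= V \setminus A && \text{for } A \in \A,\\
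B^I &= V \setminus \{o_i : i \in I\} && \text{for } I \subseteq [K] \text{ with } |I| = k.
\end{align*}
We call $o_1,\ldots,o_K$ the \emph{observers}.
\end{dfn}

The observers form a face, and so does each set $T \cup \{o_i\}$ because $k < K$.
Hence every two vertices share a face.

\subsection{An entropic constraint}

Suppose that every observer has to report $X_T$.  A latent on $B^I$ is invisible to
$k$ observers, and each of them must read its effect from their view.  A latent on
$B_A$ is visible to all observers, but cannot affect $X_A$ except through $M$.
This limits the quantity
\[
\Phi = k H(X_T) - \sum_{i=1}^K H(X_{P_i}) - k \sum_{A \in \A} H(X_T \cmid X_A).
\]
The argument is the usual proof of Shearer's inequality \citep{chung86}.

\begin{prop} \label{prop:conv}
Let $\G$ be the mDAG of a system.  If $p \in \M_N(\G)$, and $X_{o_i} = X_T$ under $p$
for every $i$, then $\Phi \leq (K + k|\A|) \log N$.
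\end{prop}

\begin{proof}
Index the latents by all the sets $B_A$ and $B^I$, using constants for those that
are not facets.  Order them, and let $\alpha(B)$ be the mutual information of $X_T$
and $U_B$ given the earlier latents.  Then $\sum_B \alpha(B) = H(X_T)$.  The
latents are independent, so conditioning on further latents other than $U_B$
cannot decrease this mutual information.  The chain rule therefore gives
\[
\sum_{B \in \mathcal{S}} \alpha(B) \leq H(X_T \cmid U_B : B \notin \mathcal{S})
\]
for every collection $\mathcal{S}$ of indices.

Now $X_A$ is a function of $M$ and the latents other than $U_{B_A}$.  Also
$X_T = X_{o_i}$ is a function of $M$, $X_{P_i}$ and the latents other than those
$U_{B^I}$ with $i \in I$.  Hence
\[
\alpha(B_A) \leq H(X_T \cmid X_A) + \log N, \qquad
\sum_{I \ni i} \alpha(B^I) \leq H(X_{P_i}) + \log N.
\]
Add the second inequality for every $i$ to $k$ times the first for every $A$.  The
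left-hand side of the result is $kH(X_T)$.
\end{proof}

\subsection{Every inequality gives a system}

\begin{prop} \label{prop:normal}
From (\ref{eqn:ineq}) one can compute a system that is stable if (\ref{eqn:ineq})
is valid, and for which $\Phi$ takes arbitrarily large values if it is not.
\end{prop}

\begin{proof}
We pad the terms of (\ref{eqn:ineq}) to a common size.  Let $T$ consist of $E$ and
new elements $c$, $b_0,\ldots,b_m$ and $z_{ij}$ for $i,j \in [m]$.  Write
$Z_j = \{z_{ij} : i \in [m]\}$, $Z^i = \{z_{ij} : j \in [m]\}$ and
$Z = \bigcup_j Z_j$, and put
\[
F_0 = E \cup \{b_0\}, \qquad F_j = Z_j \cup \{b_j\}, \qquad
J_j^+ = J_j \cup Z_j, \qquad Q_i^+ = Q_i \cup Z^i.
\]
Let $\F$ be the list $F_0,\ldots,F_m, J_1^+,\ldots,J_m^+, Q_2^+,\ldots,Q_m^+$; note
that $Q_1^+$ is left out.  The keys are $T \setminus \{c\} = F_0 \cup \cdots \cup F_m$
and the sets $F \cup \{c\}$ for $F \in \F$.  The views come in groups:
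\begin{itemize}
\item $12m$ copies of the group $F_0,\ldots,F_m$;
\item $12m$ copies of the group $F, \{c\}$, for each $F \in \F$;
\item one copy of the group $Q_1^+, \{c\}$.
\end{itemize}
Each view $\{c\}$ has weight $m/(m+1)$ and every other view has weight $1/(m+1)$, so
$k$ is the number of groups.

Suppose that (\ref{eqn:ineq}) is valid, and let $h$ be the entropy function of a
keyed distribution.  Write $d(P)$ for the value of $d_i$ at a view $P$.  By
subadditivity and the choice of keys, the numbers
\[
s_* = \sum_{j=0}^m d(F_j), \qquad s_F = d(F) + d(\{c\}) \quad (F \in \F)
\]
are non-negative.  Let $\varepsilon$ be their total.  Since
$(m+1)\, d(\{c\}) = \sum_j s_{F_j} - s_*$, we have $|d(\{c\})| \leq \varepsilon$, and
so $|d(F)| \leq 2\varepsilon$ for $F \in \F$.  Next,
\[
\sum_{j=1}^m h(Z_j) - h(Z \cmid E)
= \sum_{j=1}^m I(Z_j ; E, Z_1,\ldots,Z_{j-1})
\leq \sum_{j=1}^m I(F_j ; F_0,\ldots,F_{j-1}) = s_* \leq \varepsilon,
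\]
where sets stand for the corresponding variables.  Together with
(\ref{eqn:ineq}) this gives
\[
\sum_i h(Q_i^+) \geq \sum_i h(Q_i) + h(Z \cmid E)
\geq \sum_j \bigl( h(J_j) + h(Z_j) \bigr) - \varepsilon
\geq \sum_j h(J_j^+) - \varepsilon.
\]
Hence $d(Q_1^+) \geq -4m\varepsilon$, and so $d(P) \geq -4m\varepsilon$ for every view.
As $\sum_j d_j = 12m\varepsilon + d(Q_1^+) + d(\{c\})$, we obtain (\ref{eqn:stable}).

Suppose instead that $X_E$ has an entropy function $g$ with
$\beta = \sum_j g(J_j) - \sum_i g(Q_i) > 0$, and put $u = g(E) + \beta$.  Choose a
non-negative matrix $(\zeta_{ij})$ with column sums $u - g(J_j)$, first row sum
$u - \beta - g(Q_1)$, and other row sums $u - g(Q_i)$.  This is possible because
these numbers are non-negative and the two totals agree.  At $z_{ij}$, $b_0$ and
$b_j$ place variables with entropies $\zeta_{ij}$, $\beta$ and $g(J_j)$ respectively,
independent of each other and of $X_E$.  Then each $F \in \F$ has entropy $u$, the
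set $Q_1^+$ has entropy $u - \beta$, and $T \setminus \{c\}$ has entropy $(m+1)u$.

Replace all these variables by blocks of $t$ independent copies.  By random
binning \citep{slepian73} and Fano's inequality, there is a function $X_c$ of
$X_{T \setminus \{c\}}$ such that $H(X_c) \leq tmu + o(t)$ and
$H(X_T \cmid X_F, X_c) = o(t)$ for all $F \in \F$.  Then $\Phi \geq \beta t - o(t)$.
\end{proof}

\section{Stable systems give saturated models} \label{sec:sat}

Fix a system, and let $\G$ be its mDAG.  In this section a \emph{constant}, including
one implicit in $O(\cdot)$, is a number that can be computed from $K$, $|\A|$ and the
weights.  It never depends on the state-spaces or the distribution.

\subsection{Schemes}

A \emph{source} is a random variable attached to a face of $\G$, and it is
\emph{held} by the vertices in that face.  Distinct sources are independent.

\begin{dfn}
An \emph{$N$-scheme} for a distribution $q$ consists of countably many sources, and
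functions $X_T \sim q$ and $M \in [N]$ of them, such that almost surely:
\begin{enumerate}
\item[(a)] for $v \in T$, the variable $X_v$ is a function of the sources held by $v$;
\item[(b)] for $i \in [K]$, the whole of $X_T$ is a function of $M$, $X_{P_i}$ and the
sources held by $o_i$.
\end{enumerate}
\end{dfn}

\begin{lem} \label{lem:scheme}
If the margin of $p$ over $X_T$ has an $N$-scheme, then $p \in \M_N(\G)$.
\end{lem}

\begin{proof}
Every observer can compute $X_T$.  Using one more source, on the face of all
observers, they draw their values jointly from $p(\,\cdot \cmid X_T)$.  Finally, make
each source part of the latent on some facet containing its face.
\end{proof}

It is enough to represent a fixed proportion of each distribution.

\begin{lem} \label{lem:boost}
Let $C \geq 2$ and $N_0$ be constants.  Suppose that for every distribution $p$ of
$X_T$, some distribution $q \leq Cp$ has an $N_0$-scheme.  Then there is a constant
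$N$ such that every distribution of $X_T$ has an $N$-scheme.
\end{lem}

\begin{proof}
A mixture of $b$ distributions with $N_0$-schemes has a $bN_0$-scheme: choose the
component with a source on $T$, and include the choice in $M$.

Put $\lambda = 1 - 1/C$.  If $q \leq Cp$ then $p = (1-\lambda) q + \lambda p'$ for a
distribution $p'$.  Repeating this with $p'$, and so on, gives
$p = \sum_{t \geq 0} (1-\lambda)\lambda^t q_t$, where every $q_t$ has an
$N_0$-scheme.  Choose $b$ with $\mu = \lambda^b \leq 2^{-K}$, and collect the terms in
consecutive blocks of $b$.  We obtain
\[
p = \sum_{s \geq 0} (1-\mu)\mu^s p_s,
\]
where every $p_s$ has a $bN_0$-scheme.

For each $i$ attach a source $R_i$ to the face $T \cup \{o_i\}$, with
$\Pr(R_i = s) = 2^{-s}$ for $s \geq 1$.  All the $R_i$ equal $s$ with probability
$2^{-Ks} \geq (1-\mu)\mu^s$.  Using a further source on $T$, we can therefore define
$S$ with $\Pr(S = s) = (1-\mu)\mu^s$ for $s \geq 0$, in such a way that either $S = 0$ or
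$S = R_1 = \cdots = R_K$.  The vertices in $T$ know $S$, and one extra bit of $M$,
saying whether $S = 0$, reveals it to every observer.  Now use the scheme for $p_S$,
with separate sources for each value of $S$.  This is a $2bN_0$-scheme for $p$.
\end{proof}

\subsection{Distributions with a single scale}

Suppose that some key takes at most $2^n$ values.  We select its value with $n$ fair
bits, each invisible to $k$ observers, and let a source on $B_A$ supply the other
coordinates.  A random code would leave the observers with a small probability of
failure, which we cannot allow; we round instead, using Lemma \ref{lem:round}.  The
statement covers a family of distributions, whose index need not be known to the
observers in a set $I$.

\begin{lem} \label{lem:single}
Let $A \in \A$ and $I \subseteq [K]$, and let $n \geq 1$ and $0 \leq r_i \leq n$ be
integers with $\sum_i r_i \geq kn$.  Let $(\nu_y)_{y \in \Y}$ be a finite family of
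distributions of $X_T$, under each of which $X_A$ takes at most $2^n$ values.
Suppose that for all $x$,
\[
\sum_y \nu_y(x_{P_i}) \leq L 2^{-r_i} \quad (i \in I), \qquad
\max_y \nu_y(x_{P_i}) \leq L 2^{-r_i} \quad (i \notin I).
\]
Then there are sources, and functions $X_T^y$ of them with laws
$q_y \leq (8K+10)\, \nu_y$, such that:
\begin{enumerate}
\item[(a)] for each $y$ and each $v \in T$, the variable $X^y_v$ is a function of the
sources held by $v$;
\item[(b)] from $X^y_{P_i}$ and the sources it holds, together with $y$ if
$i \notin I$, the observer $o_i$ can compute a list of at most $2L + 4K + 2$ points
that contains $X^y_T$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\nu'_y$ be $\nu_y$ conditioned on $X_A$ taking a value of $\nu_y$-probability at
least $2^{-n-1}$.  Then $\nu'_y \leq 2\nu_y$, and $2^n \nu'_y(a) \geq \frac12$ for every
value $a$ of $X_A$ that remains possible.

By Lemma \ref{lem:deal} there are $k$-subsets $I_1,\ldots,I_n$ of $[K]$ such that each
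$i$ lies in at most $r_i$ of them.  Let $\omega = (\omega_1,\ldots,\omega_n)$ consist of
fair bits, with $\omega_t$ a source on $B^{I_t}$.  Put $\Omega = \Y \times \{0,1\}^n$.
An \emph{$i$-slice} is a subset of $\Omega$ obtained by fixing the bits held by $o_i$,
and also fixing $y$ if $i \notin I$.  For each $i$ these slices partition $\Omega$, and
by hypothesis every $i$-slice $\Lambda$ satisfies
\[
\sum_{(y,\omega) \in \Lambda} \nu'_y(x_{P_i}) \leq 2L.
\]

First apply Lemma \ref{lem:round} to choose a value $a(y,\omega)$ of $X_A$ at each
point of $\Omega$, with law given by $\nu'_y$.  Use one constraint for each triple
$(i, \Lambda, x_{P_i})$, in which the choice of $a$ at $(y,\omega) \in \Lambda$ has
coefficient $\nu'_y(x_{P_i} \cmid a)$.  Use one more for each pair $(y,a)$, counting
the $\omega$ for which $a(y,\omega) = a$.  The coefficients of any one choice sum to
$K+1$.  Fixing one outcome, we obtain a deterministic map $a(\cdot,\cdot)$ with
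\begin{align}
\sum_{(y,\omega) \in \Lambda} \nu'_y\bigl(x_{P_i} \cmid a(y,\omega)\bigr) &\leq 2L + 2K + 2,
\label{eqn:load}\\
\#\{\omega : a(y,\omega) = a\} &\leq 2^n \nu'_y(a) + 2K + 2 \leq (4K+5)\, 2^n \nu'_y(a),
\label{eqn:count}
\end{align}
where only values with $\nu'_y(a) > 0$ are ever chosen.

Apply Lemma \ref{lem:round} again, to obtain a random map $\xi$ on $\Omega$ with
$\xi(y,\omega) \sim \nu'_y(\,\cdot \cmid a(y,\omega))$.  This time the constraint for
$(i,\Lambda,x_{P_i})$ counts the points of $\Lambda$ at which $\xi_{P_i} = x_{P_i}$, so
the coefficients of a choice sum to $K$.  By (\ref{eqn:load}), each count is always at
most $2L + 4K + 2$.

Make $\xi$ a source on $B_A$, and put $X^y_T = \xi(y,\omega)$.  Every vertex in $T$
holds $\omega$.  Those in $A$ read their values from $a(y,\omega)$, and the others hold
$\xi$, which proves (a).  Each observer holds $\xi$ and knows its slice, which proves
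(b).  Finally, (\ref{eqn:count}) gives $q_y \leq (4K+5)\,\nu'_y$.
\end{proof}

\subsection{Arbitrary distributions}

A general distribution has probabilities of many different sizes.  It is standard
to divide such an object into nearly uniform pieces \citep{alon07}, but the number of
pieces is unbounded, so $M$ cannot say which one is being used.  Stability gets
around this.  A piece whose views deviate from their shares by $\delta$ bits has of
the order of $\delta$ bits to spare, whereas $O(\log \delta)$ bits are enough to
identify it to an observer.

\begin{prop} \label{prop:fraction}
There are constants $C$ and $N_0$ with the following property.  If the system is
stable, then for every distribution $p$ of $X_T$, some distribution $q \leq Cp$ has an
$N_0$-scheme.
\end{prop}

\begin{proof}
We consider only points $x$ in the support of $p$.

\medskip\noindent\emph{Step 1: types.}
For $B \subseteq T$, list the values of $X_B$ in order of non-increasing probability.
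Put $\rho_B(x) = \lfloor \log j \rfloor$ if $x_B$ is in position $j \geq 1$, so that at
most $2^\ell$ values have $\rho_B = \ell$.  Let $w_B(\ell)$ be $2^\ell$ times the
probability in position $2^\ell$, or zero if the list is shorter than that.  Since the
probabilities are non-increasing,
\begin{equation} \label{eqn:w}
\sum_{\ell \geq 0} w_B(\ell) \leq 2, \qquad \text{and} \qquad
p(x_B) \leq 2^{-\ell} w_B(\ell) \ \text{ whenever } \rho_B(x) \geq \ell.
\end{equation}
The \emph{type} of $x$ is $\tau = (A, n, \ell_1,\ldots,\ell_K)$, where
\[
n = \min_{A' \in \A} \rho_{A'}(x), \qquad \ell_i = \min\{\rho_{P_i}(x),\, n\},
\]
and $A$ is the first key, in some fixed order, to attain the minimum.  Put
$e_i = \ell_i - \theta_i n$ and $\delta = 2 + \max_i |e_i|$, and call
$(A, e_1,\ldots,e_K)$ the \emph{shape} of $\tau$.  A type is determined by its shape
together with any one of $n, \ell_1,\ldots,\ell_K$.  The $e_i$ have a fixed
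denominator, so we can fix a binary prefix-free code for shapes whose word lengths
satisfy $s = O(\log \delta)$.

Let $\eta = 1/(4|\A| + 4K)$, and write $p(\tau)$ for the probability of type $\tau$.
Discard $\tau$ if $p(\tau) < \eta 2^{-s} w_{A'}(n)$ for some key $A'$, or if
$p(\tau) < \eta 2^{-s} w_{P_i}(\ell_i)$ for some $i$.  By Kraft's inequality and
(\ref{eqn:w}), each of these $|\A| + K$ tests discards probability at most $2\eta$.
The remaining types thus have total probability at least $\frac12$.  For each of them
the conditional distribution $p_\tau$ satisfies
\begin{equation} \label{eqn:flat}
p_\tau(x_{A'}) \leq D 2^{-n} \quad (A' \in \A), \qquad
p_\tau(x_{P_i}) \leq D 2^{-\ell_i} \quad (i \in [K]),
\end{equation}
where $D = 2^s/\eta$, so that $\log D = O(\log \delta)$.

\medskip\noindent\emph{Step 2: spare bits.}
We claim that each remaining type satisfies
\begin{equation} \label{eqn:spare}
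\sum_i \ell_i - kn \geq \delta/K - O(\log \delta).
\end{equation}
Take a maximal set $S$ of points of type $\tau$ in which no two agree on any key.
Then $|S| \leq 2^n$, because $X_A$ takes at most $2^n$ values on this type.  Every
point of type $\tau$ agrees on some key with a point of $S$, so
$1 \leq |S|\,|\A|\, D 2^{-n}$ by (\ref{eqn:flat}).  Hence $\log |S| = n - \kappa$ with
$0 \leq \kappa = O(\log \delta)$.

The uniform distribution on $S$ is keyed.  It has $H(X_{P_i}) \leq \ell_i$: if
$\ell_i < n$ then the view takes at most $2^{\ell_i}$ values, and otherwise we use
$|S| \leq 2^n$.  Thus $d_i \leq e_i + \kappa$.  Put $e = \sum_i e_i$, which is the
left-hand side of (\ref{eqn:spare}), and $g = e + (K+1)\kappa$.  Stability gives
$e_i \geq -g$ for all $i$.  It follows that $-Kg \leq e \leq g$, so $g \geq 0$, and that
$e_i = e - \sum_{j \neq i} e_j \leq Kg$.  Therefore $\delta \leq 2 + Kg$, which is
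(\ref{eqn:spare}).

\medskip\noindent\emph{Step 3: observers with large views.}
Let $n_0$ be a constant, large enough for the estimates below.  Suppose that a value
$a$ of some key $X_A$ has probability at least $2^{-n_0-3}/|\A|$.  Then we can take
$q = p(\,\cdot \cmid X_A = a)$, which has a 1-scheme consisting of a single source on
$B_A$.  So assume that there is no such value.  The points with $n \leq n_0$ then have
probability at most $\frac14$, and we discard their types too.  Since
$\delta \leq n+2$, anything that is $O(\log \delta)$ is now $O(\log n)$.

Let $\theta = \min_i \theta_i$ and $\gamma = \theta/(4K^2)$.  In each remaining type, at
least $k+1$ indices have $\ell_i \geq \gamma n$.  For otherwise the left-hand side of
(\ref{eqn:spare}) is at most $K\gamma n = \theta n/(4K)$; and since $K > k$, some
$\ell_i$ is less than $\gamma n$, so that $\delta \geq \theta n/2$.  This contradicts
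(\ref{eqn:spare}) for $n > n_0$.

We can therefore fix a set $I \subseteq [K]$ of size $k+1$, and a collection $\T$ of
remaining types with $p(\T) \geq 2^{-K-2}$, such that $\ell_i \geq \gamma n$ for all
$i \in I$ and all types in $\T$.

\medskip\noindent\emph{Step 4: hashing.}
Let $s^*$ be the greatest word length among the types in $\T$.  For each $i \in I$ and
each value $x_{P_i}$, choose a string $f_i(x_{P_i}) \in \{0,1\}^{s^*}$ uniformly and
independently.  For a type $\tau$ with word length $s$, let $\phi_\tau(x)$ consist of the
first $s$ bits of each $f_i(x_{P_i})$, $i \in I$.  It takes values in
$\Y_\tau = (\{0,1\}^s)^I$.

For fixed $y \in \Y_\tau$, the random number $p_\tau(\phi_\tau = y)$ has mean
$1/|\Y_\tau|$.  Two points that differ on every view $P_i$, $i \in I$, have independent
values of $\phi_\tau$, so by (\ref{eqn:flat}) its variance is at most $KD2^{-\gamma n}$.
By Chebyshev's inequality, the condition
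\begin{equation} \label{eqn:hash}
p_\tau(\phi_\tau = y) \geq \frac{1}{2|\Y_\tau|} \qquad \text{for all } y \in \Y_\tau
\end{equation}
fails with probability at most $4|\Y_\tau|^3 KD\, 2^{-\gamma n}$.  This is at most
$\frac12$ for $n > n_0$, because $|\Y_\tau|$ and $D$ are $n^{O(1)}$.  So we can fix the
functions $f_i$ in such a way that (\ref{eqn:hash}) holds on a collection
$\T' \subseteq \T$ with $p(\T') \geq 2^{-K-3}$.

\medskip\noindent\emph{Step 5: each type separately.}
Let $\tau \in \T'$, and put $\nu_y = p_\tau(\,\cdot \cmid \phi_\tau = y)$.  These
distributions have disjoint supports, so (\ref{eqn:hash}) and (\ref{eqn:flat}) give
\begin{equation} \label{eqn:nu}
\sum_y \nu_y \leq 2|\Y_\tau|\, p_\tau, \qquad
\sum_y \nu_y(x_{P_i}) \leq 2^{\sigma - \ell_i} \quad (i \in [K]),
\end{equation}
where $\sigma = \lceil \log (2|\Y_\tau| D) \rceil = O(\log \delta)$.  For $n > n_0$ we have
$\sigma \leq \gamma n$.  By (\ref{eqn:spare}) there is an integer constant $\delta_0$ such
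that $\sum_i \ell_i - kn \geq K\sigma$ whenever $\delta \geq \delta_0$.

If $\delta \geq \delta_0$, put $r_i = \max\{\ell_i - \sigma, 0\}$.  Then
$\sum_i r_i \geq kn$, and the hypotheses of Lemma \ref{lem:single} hold with $L = 1$.
Indeed they follow from (\ref{eqn:nu}) when $\ell_i \geq \sigma$, and otherwise
$i \notin I$ and $r_i = 0$, so there is nothing to check.  If $\delta < \delta_0$, put
$r_i = \min\{\ell_i + \delta_0, n\}$.  Then $r_i \geq \theta_i n$, so again
$\sum_i r_i \geq kn$, and the hypotheses hold with $L = 2^{\sigma + \delta_0}$.  Here
$\sigma = O(\log \delta_0)$, so one integer constant $L$ serves for all types.  Let
$X_T^{\tau,y}$, with law $q_{\tau,y}$, be the variables that the lemma provides, using
separate sources for each $\tau$.

\medskip\noindent\emph{Step 6: the scheme.}
Draw $\tau$ from $p(\,\cdot \cmid \T')$, as a source on the face
$V \setminus \{o_i : i \in I\}$.  For each $i \in I$, let $R_i$ be uniform on
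$\{0,1\}^{s^*}$, as a source on $B^{I \setminus \{i\}}$.  Let $Y_i$ be the sum modulo 2 of
the first $s$ bits of $R_i$ and the word for the shape of $\tau$.  Given $\tau$, the
vector $Y = (Y_i)_{i \in I}$ is uniform on $\Y_\tau$.  Put $X_T = X_T^{\tau,Y}$.  By
(\ref{eqn:nu}), its law is
\[
q = \sum_{\tau \in \T'} \frac{p(\tau)}{p(\T')} \, \frac{1}{|\Y_\tau|} \sum_y q_{\tau,y}
\leq \frac{16K + 20}{p(\T')} \sum_{\tau \in \T'} p(\tau)\, p_\tau
\leq 2^{K+3} (16K + 20)\, p.
\]

The vertices in $T$ know $\tau$ and $Y$, so they can compute their values.  The
observers outside $I$ also know $\tau$ and $Y$, so they can compute the lists in Lemma
\ref{lem:single}.

Now let $i \in I$.  Almost surely $X_T$ has type $\tau$ and $\phi_\tau(X_T) = Y$.  Hence
the sum modulo 2 of $R_i$ and $f_i(X_{P_i})$ begins with the word for the shape of
$\tau$.  The observer $o_i$ knows both strings, and the code is prefix-free, so it
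learns the shape.  It then knows that $n$ solves
\[
\min\{\rho_{P_i}(X_T),\, n\} - \theta_i n = e_i,
\]
in which $\rho_{P_i}(X_T)$ depends only on its view.  As a function of $n$, the
left-hand side is strictly increasing and then strictly decreasing, so at most two
types are possible.  The observer computes its list for each of them, which does not
require $Y$.

Every observer now has a list of at most $4L + 8K + 4$ points that contains $X_T$.  Let
$M$ record the position of $X_T$ in each list.  This is an $N_0$-scheme with
$N_0 = (4L + 8K + 4)^K$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:red}]
Take the system from Proposition \ref{prop:normal} and its mDAG $\G$.  Let $N$ be the
constant from Proposition \ref{prop:fraction} and Lemma \ref{lem:boost}, rounded up to a
power of 2.  It can be computed without knowing whether the system is stable.

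If the inequality is valid then the system is stable, so every distribution of $X_T$
has an $N$-scheme, and (i) follows from Lemma \ref{lem:scheme}.  If it is not valid,
choose $X_T$ with $\Phi > (K + k|\A|) \log N'$, and put $X_{o_i} = X_T$ for all $i$.  By
Proposition \ref{prop:conv} this distribution is not in $\M_{N'}(\G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\G$ and $N = 2^b$ as above, and replace $M$ by $b$ binary hidden variables, each
with the same parents and children as $M$.  The model is still $\M_N(\G)$.

Any two vertices share a face, so the model contains a distribution in which these two
are equal fair bits and all other variables are constant.  A DAG with the same model
must therefore be complete.  So the graph is latent-free equivalent if and only if its
model is always saturated, which by Theorem \ref{thm:red} happens if and only if the
inequality is valid.  This is undecidable by Theorem \ref{thm:iip}.

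Finally, $\M_N(\G)$ contains the marginal model of the graph with a bidirected edge
between every pair of vertices.  That model has the same dimension as its nested Markov
model \citep{evans18}, which is saturated.  Hence there are no equality constraints.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mdag}]
Take $\G$ and $N = 2^b$ as above.  Form $\G^\star$ by adding a vertex $\star$ to every
facet, with an edge $\star \to o_i$ for each $i$.  Let $X_\star$ take values in
$[4]^{Kb}$, with one coordinate for each observer and each bit of $M$.

The margin over $X_V$ of any distribution in $\M(\G^\star)$ lies in $\M_{N'}(\G)$ for
$N' = 4^{Kb}$.  If the inequality is not valid, take a distribution outside
$\M_{N'}(\G)$ and let $X_\star$ be uniform and independent of $X_V$.  The result
satisfies (\ref{eqn:overlap}) and is not in $\M(\G^\star)$.

Suppose that the inequality is valid and $p$ satisfies (\ref{eqn:overlap}).  Use an
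$N$-scheme for the margin of $p$ over $X_T$.  The vertex $\star$ holds all the sources, so
it knows $X_T$ and $M$.  It generates its coordinates in turn, as follows.  Let $\pi$ be
the law under $p$ of the next coordinate, given $X_T$ and the earlier coordinates.  By
(\ref{eqn:overlap}) we have $\max \pi \leq 2 \min \pi$, so
$|\pi(a) - \pi(a')| \leq \frac14$ for all $a, a' \in [4]$.  Let $\Pi$ be a uniformly random
two-element subset of $[4]$, a new source shared by $\star$ and the relevant observer.
Let $\{a, a'\}$ be $\Pi$ if the relevant bit of $M$ is 0, and its complement otherwise.
Output $a$ with probability $\frac12 + \frac32(\pi(a) - \pi(a'))$, and $a'$ otherwise.

The pair $\{a,a'\}$ is uniform given everything generated before it, so each $a$ is output
with probability
\[
\frac16 \sum_{a' \neq a} \Bigl( \frac12 + \frac32 \bigl(\pi(a) - \pi(a')\bigr) \Bigr) = \pi(a).
\]
Hence $(X_T, X_\star)$ has the correct law.  Each observer recovers the bits of $M$ by
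checking whether its coordinates lie in the corresponding sets $\Pi$, and so recovers
$X_T$.  The observers then draw their values jointly from
$p(\,\cdot \cmid X_T, X_\star)$, which shows that $p \in \M(\G^\star)$.  Now apply Theorem
\ref{thm:iip}.
\end{proof}

\begin{rmk}
For fixed state-spaces, applying Carath\'eodory's theorem to each latent in turn bounds
its cardinality, as in \citet{rosset18}.  Saturation of $\M_N(\G)$ can then be decided by
quantifier elimination.  It follows that no computable function of the graph in Theorem
\ref{thm:main} bounds the number of observed states at which an inequality constraint
first appears.
\end{rmk}

\section{Extension to the Gaussian case} \label{sec:gauss}

In the \emph{Gaussian marginal model} of an mDAG, the latents are centred Gaussian vectors
of any finite dimension.  Each $X_v$ is a vector of specified dimension, equal to a linear
function of its parents in the canonical DAG plus independent centred Gaussian noise.
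Singular covariance matrices are allowed, and the proof below relies on them.  In this
setting we need neither a binary hidden variable nor an overlap condition.

\begin{thm} \label{thm:gauss}
Let $\G$ be the mDAG constructed from (\ref{eqn:ineq}).  There is a DAG with the same
Gaussian model as $\G$ in all dimensions if and only if (\ref{eqn:ineq}) is valid for real
ranks.  Consequently this property of mDAGs is undecidable.
\end{thm}

\begin{proof}
As before, such a DAG must be complete, so the question is whether every positive
semi-definite covariance matrix is attained.  Replace the entropy of a collection of
variables by the rank of its covariance matrix.  Proposition \ref{prop:conv} with $N = 1$
and the first half of Proposition \ref{prop:normal} remain true, since their proofs use
only monotonicity, submodularity, additivity over independent variables and
(\ref{eqn:ineq}).

Suppose that (\ref{eqn:ineq}) fails for real ranks.  Repeat the second half of the proof of
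Proposition \ref{prop:normal}, with integers $\zeta_{ij}$ and independent standard Gaussian
vectors of the stated ranks.  Let $X_c$ be a generic linear function of
$X_{T \setminus \{c\}}$ of rank $mu$.  Every key then has full rank, and $\Phi = \beta > 0$.
The distribution with $X_{o_i} = X_T$ for all $i$ is therefore not in the model.

Suppose that (\ref{eqn:ineq}) is valid for real ranks, and let $\Sigma$ be any covariance
matrix for $X_T$.  If its range contains a vector $w \neq 0$ with $w_A = 0$ for some key $A$,
subtract the largest multiple $t\, ww^\top$ that leaves it positive semi-definite.  This
lowers the rank, and the part removed can be generated by a Gaussian source on $B_A$.
After finitely many steps we reach a matrix $\Sigma_0$, of rank $n$ say, in which every key
has rank $n$.  By stability, the ranks $r_i$ of the views under $\Sigma_0$ satisfy
$\sum_i r_i \geq kn$.

If $n > 0$, write $\Sigma_0 = \Gamma\Gamma^\top$, where $\Gamma$ has $n$ columns.  After
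multiplying $\Gamma$ on the right by a generic rotation, any $r_i$ of its columns are
linearly independent when restricted to the rows for $P_i$.  Take $I_1,\ldots,I_n$ from
Lemma \ref{lem:deal}, and multiply the $t$th column by a standard Gaussian source on
$B^{I_t}$.  The sum of all the parts has covariance $\Sigma$.  The observer $o_i$ lacks at
most $r_i$ of the sources, and can solve linearly for them from $X_{P_i}$, so it can compute
$X_T$.  Finally, the observers' values are a linear function of $X_T$ plus an independent
Gaussian vector, which we attach to the face of all observers.  The last claim follows from
Theorem \ref{thm:iip}.
\end{proof}

For discrete mDAGs with no side condition, Proposition \ref{prop:conv} still shows that
$\M(\G)$ can be saturated only if (\ref{eqn:ineq}) is valid.  We do not know whether some
modification of $\G$ makes the converse true.  In the Gaussian case the contributions of
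different sources can simply be added, and nothing is lost by rounding.  In the discrete case
our construction loses a bounded number of bits, which $M$ supplies.  Whether latent-free
equivalence becomes decidable without those bits remains open.

\appendix

\section{Two combinatorial lemmas}

Both results are standard.  The first is the rounding argument of \citet{beck81} and
\citet{karp87}, carried out so as to preserve expectations.

\begin{lem} \label{lem:round}
Let $\Omega$ be finite, and for each $\omega \in \Omega$ let $\mu_\omega$ be a distribution on a
finite set of choices.  Suppose that there are finitely many constraints $\alpha$, with
coefficients $c_\alpha(\omega, a) \geq 0$ such that $\sum_\alpha c_\alpha(\omega,a) \leq \Delta$
for each choice $a$ at each $\omega$, where $\Delta > 0$.  Then there is a random map $\xi$ with
$\xi(\omega) \sim \mu_\omega$ for each $\omega$, which always satisfies
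\[
\sum_\omega c_\alpha\bigl(\omega, \xi(\omega)\bigr)
\leq \sum_{\omega, a} \mu_\omega(a)\, c_\alpha(\omega, a) + 2\Delta
\qquad \text{for every } \alpha.
\]
\end{lem}

\begin{proof}
Start from $z(\omega, a) = \mu_\omega(a)$.  At each stage let $F$ be the set of pairs with
$0 < z(\omega,a) < 1$, and call $\alpha$ \emph{active} if $\sum_F c_\alpha > 2\Delta$.  Suppose
that $F$ is not empty.  Fewer than $|F|/2$ constraints are active.  Also, at most $|F|/2$ points
$\omega$ occur in $F$, because $\sum_a z(\omega,a) = 1$ forces each to occur at least twice.  So
there is a line through $z$ along which only the coordinates in $F$ change, and along which every
sum $\sum_a z(\omega,a)$ and every active sum $\sum c_\alpha z$ is constant.  Move to one of the
two points where this line leaves the unit cube, with probabilities that preserve the expectation
of $z$.

The set $F$ shrinks at every stage, so eventually $z$ is integral and defines a map $\xi$ with the
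required margins.  The sum for $\alpha$ does not change while $\alpha$ is active.  After that only
coordinates with total coefficient at most $2\Delta$ can move, so it changes by at most $2\Delta$.
\end{proof}

\begin{lem} \label{lem:deal}
Let $0 \leq r_i \leq n$ be integers with $\sum_{i=1}^K r_i \geq kn$.  Then there are $k$-subsets
$I_1,\ldots,I_n$ of $[K]$ such that each $i$ lies in at most $r_i$ of them.
\end{lem}

\begin{proof}
Write down $r_1$ copies of 1, then $r_2$ copies of 2, and so on.  Deal the first $kn$ entries
cyclically into $n$ piles.  Equal entries are fewer than $n$ places apart, so they go into
different piles.
\end{proof}

\end{document}
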